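# A Short Convergence Proof for the Fixed Point Iteration in Regularized Total Variation Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dobson and Scherzer proved that the lagged diffusivity iteration for smoothed total variation denoising converges strongly in $L^2$, provided the gradient is replaced by an operator that is bounded from $L^2$ into $L^3$ and two smallness conditions hold. We show that, under the first of these conditions alone, each step at least halves the squared error. The proof subtracts two equations and applies the inequality $t(s-t)\le s^2/4$. It does not use the values of the penalty functional along the iteration.

## 1 Introduction

Given a noisy image $z\in L^2(\Omega)$, the problem studied here is to minimize

$$f(u):=\frac12\|u-z\|^2_{L^2(\Omega)}+\alpha\int_\Omega w(u),\qquad w(u):=\sqrt{|L_\gamma u|^2+\beta^2},\tag{1.1}$$

over $L^2(\Omega)$. This is the model of Rudin, Osher, and Fatemi [12], with a smoothing parameter $\beta>0$ and with a bounded linear operator $L_\gamma$ in place of the gradient. The lagged diffusivity iteration of Vogel and Oman [13] computes $u^{n+1}$ from the linear equation

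$$u^{n+1}+\alpha L_\gamma^*\left(\frac{L_\gamma u^{n+1}}{w(u^n)}\right)=z.\tag{1.2}$$

Write $M_p$ for the norm of $L_\gamma$ as a map from $L^2(\Omega)$ into $L^p(\Omega;\mathbb R^d)$, and $|\Omega|$ for the measure of $\Omega$. Suppose that $M_3<\infty$, and put

$$C_{\alpha\beta\gamma}:=\frac14\left(\frac45\right)^{5/2}\frac{\alpha}{\beta^2}M_3^3 .$$

The main theorem of Dobson and Scherzer [5, Theorem 3.4] states that $u^n$ converges strongly in $L^2(\Omega)$ to the minimizer of $f$ if

$$C_{\alpha\beta\gamma}\left(2\|z\|_{L^2(\Omega)}+\alpha M_2|\Omega|^{1/2}\right)<\frac12\tag{1.3}$$

and

$$3^{-3/2}\frac{\alpha}{\beta^2}M_2^2+2\|z\|_{L^2(\Omega)}C_{\alpha\beta\gamma}<\frac12.\tag{1.4}$$

Their proof uses three derivatives of $f$, two Taylor expansions, and a passage from weak to strong convergence.

Shorter arguments are known, and they need no smallness conditions. Dobson and Vogel [6] and Chan and Mulet [4] proved global convergence in finite dimensions. In Hilbert space, (1.2) is an instance of Kačanov's method (see [7], [14, §25.14], and, for recent accounts with rates, [9, 10]). The standard proof has three stages. One majorizes $f$ by a quadratic functional, deduces from the descent of $f$ that the steps tend to zero, and converts this into convergence by the strong monotonicity of $f'$. Mairal [11, Proposition 2.3] obtains, for general surrogate methods in $\mathbb R^p$, a one-step error bound from majorization and strong convexity. Applied to (1.2), his argument gives our estimate (3.3) with $\kappa/2$ in place of $\kappa/4$.

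The proof below needs none of the three stages. It uses only the equation satisfied by the minimizer, and bounds the new error directly by the old one. The resulting factor is less than one when

$$\kappa:=\frac{\alpha}{\beta}M_2^2<4,$$

and Hölder's inequality shows that (1.3) forces $\kappa<2$. This proves the full theorem of [5], makes (1.4) unnecessary, and supplies a rate.

Testing an error equation with the error is a standard device for Picard iterations. Aposporidis, Haber, Olshanskii, and Veneziani [1] use it for regularized Bingham flow, together with a flux variable bounded by one, as we do here. Carelli, Haehnle, and Prohl [3] prove convergence of a Kačanov scheme for generalized Newtonian fluids without energy decay, under restrictive conditions (see the discussion in [10, §1]). The contribution of this note is the global estimate (3.3) and the observation that (1.3) lies within its range of contraction.

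Section 2 records the routine facts about the minimizer on which any proof relies. Section 3 proves the theorem. Section 4, which is not needed for it, shows that the same error estimate also gives convergence without smallness conditions once the classical descent inequality is added.

## 2 The Minimizer and Its Equation

Our standing assumptions are:

- $\Omega\subset\mathbb R^d$ is a bounded domain, $z\in L^2(\Omega)$, $\alpha\ge0$, and $\beta>0$;
- $L_\gamma:L^2(\Omega)\to L^2(\Omega;\mathbb R^d)$ is linear and bounded.

From now on $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the $L^2$ norm and inner product. Since $w(u)$ is the Euclidean length of the vector $(L_\gamma u,\beta)\in\mathbb R^{d+1}$, it is convex in $u$, and almost everywhere

$$w(u)\ge\beta,\qquad |L_\gamma u|\le w(u),\qquad |w(u)-w(v)|\le|L_\gamma(u-v)|.\tag{2.1}$$

**Theorem 2.1 (The minimizer)** *The functional $f$ has exactly one minimizer $\hat u\in L^2(\Omega)$, and*

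$$\hat u+\alpha L_\gamma^*\sigma=z,\qquad\text{where }\ \sigma:=\frac{L_\gamma\hat u}{w(\hat u)},\quad|\sigma|\le1.\tag{2.2}$$

**Proof:** By (2.1), $f$ is finite and continuous. The convexity of $w$ and the parallelogram law give

$$0\le\inf f\le f\left(\frac{u+v}2\right)\le\frac{f(u)+f(v)}2-\frac18\|u-v\|^2.$$

Hence a minimizing sequence is Cauchy, its limit is a minimizer, and any two minimizers coincide. Equation (2.2) follows by differentiating $f(\hat u+\tau\varphi)$ at $\tau=0$ for $\varphi\in L^2(\Omega)$. Differentiation under the integral is permitted because the difference quotients of $w$ are dominated by $|L_\gamma\varphi|\in L^1(\Omega)$. □

## 3 Convergence of the Fixed Point Iteration

Let $v\in L^2(\Omega)$. Since $0<1/w(v)\le1/\beta$, the operator $I+\alpha L_\gamma^*w(v)^{-1}L_\gamma$ is bounded, selfadjoint, and at least $I$. Therefore

$$u+\alpha L_\gamma^*\left(\frac{L_\gamma u}{w(v)}\right)=z\tag{3.1}$$

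has a unique solution $u=:F(v)$, and (1.2) reads $u^{n+1}=F(u^n)$.

**Lemma 3.1** *For $v\in L^2(\Omega)$ put $s:=|L_\gamma(v-\hat u)|$ and $t:=|L_\gamma(F(v)-\hat u)|$. Then*

$$\|F(v)-\hat u\|^2\le\alpha\int_\Omega\frac{t(s-t)}{w(v)},\tag{3.2}$$

*and consequently*

$$\|F(v)-\hat u\|^2\le\frac\kappa4\,\|v-\hat u\|^2.\tag{3.3}$$

**Proof:** Let $u=F(v)$ and $e=u-\hat u$. Subtracting (2.2) from (3.1) and inserting $L_\gamma u=w(\hat u)\sigma+L_\gamma e$, we get

$$e=\alpha L_\gamma^*\left(\frac{\big(w(v)-w(\hat u)\big)\sigma-L_\gamma e}{w(v)}\right).$$

Take the inner product with $e$. Since $|w(v)-w(\hat u)|\le s$, $|\sigma|\le1$, and $|L_\gamma e|=t$, this gives (3.2). As $t(s-t)\le s^2/4$ and $w(v)\ge\beta$, the right side of (3.2) is at most

$$\frac{\alpha}{4\beta}\|L_\gamma(v-\hat u)\|^2\le\frac\kappa4\|v-\hat u\|^2.\qquad\square$$

Thus $F$ contracts distances to $\hat u$ whenever $\kappa<4$. This condition does not involve $z$ or $M_3$, and it is easy to check for the approximations of the gradient considered in [5].

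**Example 3.2** *Groetsch's approximation [8].* Let $L$ be the gradient with domain $H_0^1(\Omega)$, and let $L_\gamma=L(I+\gamma L^*L)^{-1}$ with $\gamma>0$. For $y=(I+\gamma L^*L)^{-1}u$ we have

$$\gamma\|Ly\|^2=\langle u,y\rangle-\|y\|^2\le\tfrac14\|u\|^2 .$$

Hence $M_2^2\le1/(4\gamma)$, and $\kappa<4$ if $\alpha<16\beta\gamma$.

*Forward differences.* On $\Omega=(0,1)$, with $0<h<1$, let $L_\gamma u(x)=(u(x+h)-u(x))/h$ for $x<1-h$, and let it be zero otherwise. Then $M_2\le2/h$, and $\kappa<4$ if $\alpha<\beta h^2$. The same holds if $u$ is first replaced by its averages over grid cells, since averaging is an orthogonal projection.

It remains to compare $\kappa$ with the hypothesis of Dobson and Scherzer.

**Theorem 3.3 (Convergence)** *Let $u^0\in L^2(\Omega)$ be arbitrary and $u^{n+1}=F(u^n)$. If $\kappa<4$, then $u^n$ converges strongly in $L^2(\Omega)$ to the minimizer $\hat u$ of (1.1). In particular, if $M_3<\infty$ and (1.3) holds, then $\kappa<2$ and*

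$$\|u^n-\hat u\|^2\le2^{-n}\|u^0-\hat u\|^2,\qquad n=0,1,2,\dots$$

**Proof:** By (3.3), $\|u^n-\hat u\|^2\le(\kappa/4)^n\|u^0-\hat u\|^2$ for $n\ge1$. So we only have to show that (1.3) implies $\kappa<2$. Hölder's inequality gives $M_2\le|\Omega|^{1/6}M_3$, and $(4/5)^{5/2}>(4/5)^3>1/2$. Therefore

$$\frac{\kappa^2}{8}=\frac{\alpha M_2^3}{8\beta^2}\,\alpha M_2\le\frac{\alpha M_3^3}{8\beta^2}\,\alpha M_2|\Omega|^{1/2}\le C_{\alpha\beta\gamma}\,\alpha M_2|\Omega|^{1/2}<\frac12.\qquad\square$$

## 4 Arbitrary Parameters

For $\kappa\ge4$, estimate (3.3) no longer gives convergence. The result known from Kačanov's method can still be recovered from (3.2), which then takes the place of the strong monotonicity of $f'$. Here we do need the classical descent inequality [7, 14]. We derive it by testing with the step, as is done for semi-implicit flows in [2].

**Theorem 4.1 (Convergence without smallness)** *Under the standing assumptions of Section 2, and for every $u^0\in L^2(\Omega)$,*

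$$\|u^{n+1}-\hat u\|\le\kappa\,\|u^{n+1}-u^n\|\to0\qquad\text{as }n\to\infty.$$

**Proof:** Write $v=u^n$ and $u=u^{n+1}$. In (3.2) we have $s-t\le|L_\gamma(u-v)|$ by the triangle inequality. The Cauchy–Schwarz inequality then gives

$$\|u-\hat u\|^2\le\frac\alpha\beta\int_\Omega t\,|L_\gamma(u-v)|\le\kappa\,\|u-\hat u\|\,\|u-v\|,$$

which is the asserted bound.

Next, take the inner product of (3.1) with $u-v$, and use

$$2\langle u-z,u-v\rangle=\|u-z\|^2-\|v-z\|^2+\|u-v\|^2$$

together with

$$2L_\gamma u\cdot L_\gamma(u-v)\ge|L_\gamma u|^2-|L_\gamma v|^2=w(u)^2-w(v)^2\ge2w(v)\big(w(u)-w(v)\big).$$

The result is $f(u)+\frac12\|u-v\|^2\le f(v)$. Summing over $n$ gives $\sum_n\|u^{n+1}-u^n\|^2\le2f(u^0)$, so the steps tend to zero. □
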